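# The evaluation complexity of conservative nonlinear robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A bound on the curvature of a constraint with respect to the uncertainty turns each evaluation of the constraint and its gradient into a quadratic overestimator. Let $U_N$ be the best worst-case bound that $N$ such overestimators can give when the evaluation points are placed with full knowledge of the function. For a ball, $U_1$ is the Lagrangian relaxation of Houska and Diehl. We determine how many evaluations an algorithm needs in order to compete with $U_N$ up to a tolerance $\varepsilon$. The uncertainty set may be any compact subset of a ball of radius $R$. The curvature must lie in a known interval of length $L$ on the ball of twice that radius, and we write $\kappa=LR^2/\varepsilon\ge1$. For a given decision, $(2N)^{O(\sqrt\kappa)}$ evaluations suffice. If the problem is convex and Lipschitz in the decision on a compact convex set, then a decision that competes with the best one is found with $N^{O(\kappa)}$ evaluations, times a polynomial in the remaining constants. Neither bound depends on any dimension. For large $\kappa$ and sufficiently large $N$, both exponents are optimal up to constant factors, even for randomized algorithms and a ball as uncertainty set. Only evaluations are counted, not the arithmetic between them.

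**Keywords** Robust optimization · Semi-infinite optimization · Convexification · Information-based complexity · Global optimization

**Mathematics Subject Classification** 90C47 · 90C34 · 90C26 · 90C60

## 1 Introduction

This paper is about robust counterpart problems

$$\min_{x\in X}\;V_0(x)\quad\text{subject to}\quad V_i(x)\le0,\quad i\in\{1,\dots,n_c\},\qquad V_i(x):=\max_{w\in W}F_i(x,w),\tag{1}$$

with a decision $x\in X\subset\mathbb R^{n_x}$ and an uncertainty $w$ in a compact set $W\subset\mathbb R^n$. The functions $F_i$ need not be concave in $w$, the dimension $n$ may be large, and the main cost lies in evaluating the $F_i$ and their gradients. This is the typical situation when an evaluation requires a simulation.

Problems with convex structure are well understood [4,16]. Without concavity in $w$, even the approximation of $V_i(x)$ takes exponentially many evaluations in the worst case [21]. One therefore replaces $V_i$ by an upper bound. Such bounds are obtained by linearization [9] with an estimate of the remainder, by envelopes of paraboloids [6], or by the $\alpha$BB convexification and its adaptive refinement [1,12]. Houska and Diehl [18] identified the best bound that follows from a curvature estimate and one evaluation at the center of a ball. They showed that a Lagrangian relaxation is never more conservative, and they developed an algorithm for the resulting min–max problem. Their comparison raises a general question. What is the least conservative bound that a given number of evaluations can justify, and can an algorithm find it?

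Instance-wise answers are known for the certified optimization of Lipschitz functions. In one dimension, Piyavskii's method is within a constant factor of the best placement of the points [15]. Bachoc, Cesari and Gerchinovitz [2] characterized the complexity in any dimension, and Zhao [28] removed a remaining logarithm. These upper and lower bounds differ by factors that are exponential in the dimension. The dimension-free bounds of Houska and Chachuat [17] need additional regularity of the function and the set. For nonconcave min–max problems, Taylor surrogates have been analyzed on small uncertainty sets [22], while finding stationary points takes exponentially many queries in general [5]. We are not aware of an earlier dimension-free comparison with the best placement of the evaluation points.

Section 2 introduces the best bound $U_N$ that follows from $N$ evaluations and the upper curvature estimate. On a ball or cube of high dimension, the relaxation of [18] turns out to be close to $U_N$ for every admissible function. For other sets this is false. Sections 3–5 contain the main results, which hold under a two-sided curvature bound (Assumption 1). With $\kappa$ as in the abstract, they can be summarized as follows.

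| Task | Sufficient, for every $W$ | Necessary in the worst case, for a ball |
|---|---|---|
| Bound $V(x)$ by $U_N(x)+\varepsilon$ at a given $x$ | $(2N)^{O(\sqrt\kappa)}$ | $N^{\Omega(\sqrt\kappa)}$ |
| Find $x$ with $V(x)\le\min_XU_N+\varepsilon$, for $F$ convex in $x$ | $N^{O(\kappa)}$ times a polynomial factor | $N^{\Omega(\kappa)}$ |

The polynomial factor is specified in Theorem 2. The lower bounds require $\kappa$ to be large and $N$ to be large in terms of $\kappa$. Thus, at a fixed relative tolerance, every short proof of robust feasibility can be matched at polynomial cost in evaluations. The degree of the polynomial for finding a decision is, up to constants, the square of the degree for checking one. Section 6 concludes the paper.

Several tools come from other fields. Covering by reweighting goes back to Clarkson [8]. Polynomial dependence on the number of facets, with an exponent that depends on a margin, is known for learning polyhedra from labeled samples [13,14]; see [23] for recent sharp bounds. Further borrowed ideas are credited where they are used.

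## 2 Conservative bounds from finitely many evaluations

Norms are Euclidean and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants. An *evaluation* returns the value and the gradient of one function $F_i$ at one point. The sets $X$ and $W$ are known to the algorithm.

**Assumption 1** The set $W$ is nonempty, compact and contained in $\{\|w\|\le R\}$. There are known constants $\lambda\ge0$ and $L>0$ such that, for all $i$ and $x\in X$, the function $w\mapsto\lambda\|w\|^2-F_i(x,w)$ is convex and has an $L$-Lipschitz gradient on $\Omega:=\{\|w\|\le2R\}$.

For twice differentiable functions, this means that the eigenvalues of the Hessian with respect to $w$ lie in $[2\lambda-L,2\lambda]$. Compared with [18], we add a lower bound, enlarge the domain and take $\lambda$ to be constant. Neither bound has to be strict, and $W$ need not be convex. We fix $\varepsilon\in(0,LR^2]$ and put

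$$\kappa:=LR^2/\varepsilon .$$

Whenever one function and one decision are considered, we drop $i$ and $x$ and write $\varphi:=\lambda\|\cdot\|^2-F$.

### 2.1 The best bound from $N$ evaluations

An *overestimator* is a function $q\ge F$ on $\Omega$ for which $q-\lambda\|\cdot\|^2$ is affine. An evaluation at $z\in\Omega$ gives the overestimator

$$q_z(w):=F(z)+\nabla F(z)^T(w-z)+\lambda\|w-z\|^2,\qquad 0\le q_z(w)-F(w)\le\tfrac L2\|w-z\|^2.\tag{2}$$

**Definition 1** Evaluations at $z_1,\dots,z_N$ *prove* $V\le t$ if $\min_jq_{z_j}\le t$ on $W$. The best bound that $N$ evaluations can prove is

$$U_N:=\min_{z_1,\dots,z_N\in\Omega}\;\max_{w\in W}\;\min_j\;q_{z_j}(w).$$

No smaller bound follows from $N$ evaluations and the upper curvature bound alone. Indeed, $\min_jq_{z_j}$ has the same values and gradients as $F$ at the points $z_j$, and it becomes concave when $\lambda\|\cdot\|^2$ is subtracted. Our algorithms produce proofs of the same kind. They use $L$ only to choose their points.

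A *distribution* is a finitely supported probability measure. For a distribution $\nu$ on $W$ with mean $\bar\nu$, put

$$\Psi(\nu):=F(\bar\nu)+\lambda\,\mathbb E_\nu\|w-\bar\nu\|^2=\lambda\,\mathbb E_\nu\|w\|^2-\varphi(\bar\nu).$$

This is the value of $F$ in one scenario plus a safety margin. Every overestimator $q$ satisfies

$$\mathbb E_\nu\,q=\Psi(\nu)+q(\bar\nu)-F(\bar\nu)\ge\Psi(\nu),\tag{3}$$

with equality for $q=q_{\bar\nu}$. For a nonempty compact set $W'\subset W$, let $M(W')$ be the maximum of $\Psi$ over all distributions on $W'$. It is attained because $(\bar\nu,\mathbb E_\nu\|w\|^2)$ ranges over a compact set.

**Lemma 1** *The number $U_N$ is the minimum of $\max_jM(W_j)$ over all covers of $W$ by at most $N$ nonempty compact subsets $W_j$. Moreover, if any $N$ overestimators satisfy $\min_jq_j\le t$ on $W$, then $U_N\le t$.*

*Proof* Let $\nu$ attain $M(W_j)$. The derivative of $\Psi$ at $\nu$ toward the point mass at $w\in W_j$ is $q_{\bar\nu}(w)-\Psi(\nu)$. Hence $q_{\bar\nu}\le M(W_j)$ on $W_j$, and $U_N\le\max_jM(W_j)$ for every cover.

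If $\min_jq_j\le t$ on $W$, the nonempty sets $W_j=\{w\in W:q_j(w)\le t\}$ form a cover, and $M(W_j)\le t$ by (3). This proves the second statement. Applied to the optimal points in Definition 1, it also completes the first. □

By Jensen's inequality, $M(W')$ is at least as tight as any convexification that replaces the term $\|w\|^2$ in $F=\lambda\|\cdot\|^2-\varphi$ by a concave majorant on the convex hull of $W'$. Thus no branch-and-bound tree with $N$ leaves and relaxations of this kind gives a bound below $U_N$, whatever the shape of its cells.

### 2.2 Stable distributions and the Lagrangian relaxation

We now identify distributions whose value no subdivision into $N$ pieces can remove. We write $\nu_A$ for $\nu$ conditioned on $A$, and $\bar\nu_A$ for its mean.

**Definition 2** A distribution $\nu$ on $W$ is *$(N,\varepsilon)$-stable* if every partition of its support into at most $N$ nonempty sets $A_j$ satisfies

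$$L\sum_j\nu(A_j)\,\|\bar\nu_{A_j}-\bar\nu\|^2\le\varepsilon .$$

Stability does not depend on $F$. In particular, it does not depend on $x$.

**Lemma 2** *If $\nu$ is $(N,\varepsilon)$-stable, then $\Psi(\nu)\le U_N+\varepsilon/2$ for every $F$ that satisfies Assumption 1.*

*Proof* Partition the support according to an optimal cover, so that $\Psi(\nu_{A_j})\le U_N$ for all $j$. Expand $\varphi$ around $\bar\nu$. The linear terms cancel, and we obtain

$$\Psi(\nu)-\sum_j\nu(A_j)\Psi(\nu_{A_j})=\sum_j\nu(A_j)\varphi(\bar\nu_{A_j})-\varphi(\bar\nu)\le\frac\varepsilon2 .\qquad\square$$

**Proposition 1** *Let Assumption 1 hold with $n\ge2$. Let $W$ be the ball $\{\|w\|\le R\}$ or the cube $[-R/\sqrt n,R/\sqrt n]^n$. Then*

$$U_1=\max_{w\in W}\big\{F(w)+\lambda(R^2-\|w\|^2)\big\}\qquad\text{and}\qquad U_1-U_N\le\frac{LR^2\log N}{n-1}.$$

*Proof* Fix $z\in W$. For the ball, let $\nu$ be the law of $z+r\sum_{k<n}\pm b_k$ with independent uniform signs. Here the $b_k$ are orthonormal and orthogonal to $z$, and $r^2=(R^2-\|z\|^2)/(n-1)$. For the cube, let $\nu$ be the product distribution on the vertices with mean $z$. In both cases $\Psi(\nu)=F(z)+\lambda(R^2-\|z\|^2)$, which is the largest possible value for the mean $z$. This gives the formula for $U_1$.

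Hoeffding's lemma gives $\mathbb E_\nu e^{\theta^T(w-z)}\le e^{v\|\theta\|^2/2}$ with $v=R^2/(n-1)$. By Jensen's inequality,

$$\theta^T(\bar\nu_A-z)\le\log(1/\nu(A))+v\|\theta\|^2/2 .$$

Optimizing over $\theta$ yields $\|\bar\nu_A-z\|^2\le2v\log(1/\nu(A))$. A partition into $N$ sets has entropy at most $\log N$, so $\nu$ is $(N,2Lv\log N)$-stable. Now apply Lemma 2. □

For the ball, $U_1$ is the relaxation in [18, Eq. (25)]. It is therefore within $\varepsilon$ of $U_N$ as soon as $n\ge1+\kappa\log N$.

*Remark 1* This property depends on the set. Let $W$ be the unit $\ell_1$-ball, $F=0$ and $\lambda=1$. Then $U_1=1$ in every dimension. Evaluations at the origin and the $2n$ vertices give $U_{2n+1}\le1/2$.

## 3 Verification of a given decision

In the proofs of Sections 3 and 4 we rescale so that $L=R=1$ and $\varepsilon=1/\kappa$. The first evaluation is made at the origin. Put

$$\Lambda:=\max_Wq_0,\qquad S:=\{w\in W:q_0(w)\ge\Lambda-\tfrac12\}.$$

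By (2), we have $\Lambda-\frac12\le V\le U_N\le\Lambda$, and $F\ge\Lambda-1$ on $S$. Let $\nu$ be a distribution on $S$. The function $q_{\bar\nu}-\Lambda+1$ is nonnegative on $S$, and by (3) its mean is $\Psi(\nu)-\Lambda+1\le1$. Markov's inequality gives

$$\nu\{q_{\bar\nu}\le\Psi(\nu)+\varepsilon/4\}\ge\varepsilon/5.\tag{4}$$

### 3.1 A dimension-free covering strategy

Suppose that we can cover a fraction $p$ of any distribution on $S$. The usual greedy argument then covers a net of $S$ in a number of rounds that grows with the dimension. We avoid this dependence by measuring the uncovered set through the capacity of a Gaussian channel.

**Lemma 3** *Let $E$ be a nonempty subset of a finite-dimensional unit ball, and let $p,\gamma\in(0,1]$. There is a deterministic rule that proposes distributions $\mu_1,\mu_2,\dots$ on $E$ and has the following property. Suppose that each $\mu_j$ is answered by an affine function $a_j$ with $\|\nabla a_j\|\le1$ and $\mu_j\{a_j\le0\}\ge p$. Then $\min_ja_j\le\gamma$ on $E$ after at most*

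$$1+\frac{32\log(8/p)}{p\gamma^2}$$

*rounds.*

*Proof* Let $E_1\subset E$ be a finite $\gamma/2$-net, and put $E_{j+1}:=\{y\in E_j:a_j(y)>\gamma/2\}$. It suffices to make these sets empty.

Let $\Gamma_y$ be the Gaussian measure with mean $y$ and covariance $vI$, where $v=\gamma^2/(8\log(8/p))$. Write KL for relative entropy and define

$$P_\mu:=\sum_y\mu(y)\Gamma_y,\qquad \mathcal I(\mu):=\sum_y\mu(y)\,\mathrm{KL}(\Gamma_y\|P_\mu).$$

For any probability measure $P$,

$$\sum_y\mu(y)\,\mathrm{KL}(\Gamma_y\|P)=\mathcal I(\mu)+\mathrm{KL}(P_\mu\|P)\ge\mathcal I(\mu).\tag{5}$$

The rule proposes a maximizer $\mu_j$ of $\mathcal I$ among the distributions on $E_j$. Call the maximum $\mathcal I_j$. Taking $P=\Gamma_0$ in (5) shows that $0\le\mathcal I_j\le1/(2v)$.

We use the classical optimality condition for channel capacity [19]:

$$\mathrm{KL}(\Gamma_y\|P_{\mu_j})\le\mathcal I_j\qquad\text{for all }y\in E_j.\tag{6}$$

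To check it, let $\mu=(1-\theta)\mu_j+\theta\delta_y$. By (5), $\mathcal I_j\ge\mathcal I(\mu)\ge(1-\theta)\mathcal I_j+\theta\,\mathrm{KL}(\Gamma_y\|P_\mu)$. Divide by $\theta$, let $\theta\to0$, and use the lower semicontinuity of KL.

Let $A=\{a_j\le0\}$. Then $P_{\mu_j}(A)\ge p/2$, whereas $\Gamma_y(A)\le e^{-\gamma^2/(8v)}=p/8$ for $y\in E_{j+1}$. Let $P$ be obtained from $P_{\mu_j}$ by halving its density on $A$ and normalizing. By (6), every $y\in E_{j+1}$ satisfies

$$\mathrm{KL}(\Gamma_y\|P)\le\mathcal I_j+\tfrac p8\log2+\log(1-\tfrac p4)\le\mathcal I_j-\tfrac p8 .$$

If $E_{j+1}$ is nonempty, (5) now gives $\mathcal I_{j+1}\le\mathcal I_j-p/8$. The bound on the number of rounds follows. □

**Lemma 4** *Suppose that a routine answers each distribution $\mu$ on $S$ with an evaluated point $z$, $\|z\|\le1$, and a number $t$ such that $\mu\{q_z\le t\}\ge p$. Then at most $C\kappa^2p^{-1}\log(8/p)$ calls yield a proof of $V\le\max_jt_j+\varepsilon/4$, where the $t_j$ are the returned numbers.*

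*Proof* The map $w\mapsto\frac12(w,q_0(w)-\Lambda)$ embeds $S$ into a unit ball. The function $q_z-q_0$ is affine, and its gradient $\nabla\varphi(0)-\nabla\varphi(z)$ has norm at most one. Hence $(q_z-t)/3$ is an affine function of the embedded point, with a gradient of norm at most one. Lemma 3 with $\gamma=\varepsilon/12$ gives

$$\min_jq_{z_j}\le b:=\max_jt_j+\varepsilon/4\quad\text{on }S.$$

A maximizer of $q_0$ lies in $S$ and satisfies $F\ge\Lambda-\frac12$. Thus $b\ge\Lambda-\frac12$, and $q_0\le b$ on $W\setminus S$. □

### 3.2 Short lists of tilted distributions

Given $\mu$, one of the $N$ optimal overestimators covers a fraction $1/N$ of it. We do not know this overestimator. The next lemma provides a short list of reweightings of $\mu$, one of which favors the unknown region. The list size is exponential in $1/\gamma$, whereas an empirical approximation of the mean would give $1/\gamma^2$.

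The same gain underlies Lovett's rectangle theorem [20] and Rothvoß's Gaussian proof of it [25]. We use the tilts of stochastic localization [11] in their Bayesian form [10]. Put $\chi(\nu):=\sum_w\nu(w)^2/\mu(w)$.

**Lemma 5** *Let $\mu$ be a distribution on the unit ball, let $\psi\ge-1$ be a function on its support, and let $\gamma\in(0,1]$. Call an affine function $\ell$ admissible if $|\ell|\le1$ on the unit ball and $\mu\{\psi+\ell\le0\}\ge1/N$. There is a list of at most $(2N)^{C/\gamma}$ distributions $\nu$ on the support of $\mu$, each with $\chi(\nu)\le(2N)^{C/\gamma}$, such that every admissible $\ell$ satisfies $\mathbb E_\nu(\psi+\ell)\le2\gamma$ for some $\nu$ in the list.*

*Proof* Put $\beta=2\log(2N)/\gamma$. For $g\in\mathbb R^n$, define

$$\nu_g(w)\propto\mu(w)\exp\big(-\beta\psi(w)+g^Tw-\tfrac\beta2\|w\|^2\big).$$

Fix an admissible $\ell$. Let $a=\psi+\ell\ge-2$ and $\pi=e^{-\beta a}\mu/Z$, where $Z\ge1/N$ is the normalizing constant. Then $\pi\le Ne^{2\beta}\mu$. From $0\le\mathrm{KL}(\pi\|\mu)=-\beta\,\mathbb E_\pi a-\log Z$ we obtain $\mathbb E_\pi a\le\gamma/2$.

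Let $p_w$ and $P_0$ be the Gaussian densities with covariance $\beta I$ and means $\beta(w-\nabla\ell)$ and $0$, respectively. Put $P=\sum_w\pi(w)p_w$. Expanding the square shows that

$$\nu_g(w)=\pi(w)p_w(g)/P(g).$$

Any two of these Gaussian densities $p',p''$ have means at distance at most $2\beta$, so $\int p'^2/p''\le e^{4\beta}$. By convexity, $\int p_w^2/P\le e^{4\beta}$ and $\int P^2/P_0\le e^{4\beta}$. It follows that

$$\mathbb E_{g\sim P}\,\mathbb E_{\nu_g}a=\mathbb E_\pi a\le\gamma/2,\qquad\mathbb E_{g\sim P}\,\chi(\nu_g)\le e^{4\beta}\chi(\pi)\le Ne^{6\beta}.$$

Call $g$ good for $\ell$ if $\mathbb E_{\nu_g}a\le\gamma$ and $\chi(\nu_g)\le12Ne^{6\beta}/\gamma$. Apply Markov's inequality to $2+\mathbb E_{\nu_g}a$ and to $\chi(\nu_g)$. It shows that $g\sim P$ is good with probability at least $\gamma/6-\gamma/12$. By the Cauchy–Schwarz inequality, $g\sim P_0$ is good with probability at least

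$$p:=(\gamma/12)^2e^{-4\beta}.$$

Neither $P_0$ nor $\nu_g$ depends on $\ell$. Hence, for every distribution on the admissible functions, some $g$ is good for a fraction $p$ of them. Identify $\ell$ with the vector $(\ell(0),\nabla\ell)$, which lies in a unit ball. Apply Lemma 3 with margin $\gamma/2$ and with the answers $\ell\mapsto\frac12(\mathbb E_{\nu_g}(\psi+\ell)-\gamma)$. The distributions used in these answers form the required list. If no $\ell$ is admissible, the empty list suffices. □

### 3.3 Complexity of the verification

A single application of Lemma 5 would give an exponent of order $\kappa$. To reach $\sqrt\kappa$, we use that an unsuccessful evaluation reveals the unknown overestimator more accurately.

**Theorem 1** *Let Assumption 1 hold, and let $N\ge1$ and $0<\varepsilon\le LR^2$. There is a deterministic algorithm that uses at most*

$$(2N)^{C\sqrt\kappa}$$

*evaluations and proves $V\le b$ for a number $b\le U_N+\varepsilon$.*

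*Proof* We construct a routine for Lemma 4. Let $J$ be the least integer with $4^{-J}\le\varepsilon/8$. Put $r_j=6\cdot2^{-j}$ and $\gamma_j=2^{-j}/48$.

Given $\mu$, we build one tree of depth $J$ for each level $\tau=\Lambda-k\varepsilon/8$, where $k$ is an integer with $0\le k\le4\kappa$. Its root is the point $0$. At a node $z$ of depth $j<J$, apply Lemma 5 with

$$\psi=\max\{(q_z-\tau)/r_j,\,-1\},\qquad\gamma=\gamma_j .$$

The children of $z$ are the means $\bar\nu$ of the listed distributions, and we evaluate $F$ at each of them. Since $\sum_{j<J}1/\gamma_j\le C\sqrt\kappa$, the total number of nodes and all values $\chi(\nu)$ are at most $B:=(2N)^{C\sqrt\kappa}$.

We claim that one of the listed distributions satisfies

$$\Psi(\nu)\le U_N+\varepsilon/4.\tag{7}$$

Choose a level with $U_N\le\tau\le U_N+\varepsilon/8$. One of the $N$ optimal overestimators, say $q$, has $\mu\{q\le\tau\}\ge1/N$. The function $\Delta=q-F$ is nonnegative on $\Omega$ and has a 1-Lipschitz gradient.

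Suppose that $\|z\|\le1$ and $\Delta(z)\le\delta$ with $0<\delta\le1$. A step of length $\sqrt\delta$ against the gradient stays in $\Omega$. It gives $0\le\delta-\sqrt\delta\,\|\nabla\Delta(z)\|+\delta/2$. Since $q-q_z$ is the linearization of $\Delta$ at $z$, we conclude that

$$|q-q_z|\le\delta+3\sqrt\delta\le4\sqrt\delta\quad\text{on the unit ball}.\tag{8}$$

Some $w\in S$ has $q(w)\le\tau\le\Lambda$, and hence $\Delta(w)\le1$. Moreover, $|q_w-q_0|\le3/2$ on the unit ball. By (8), the root therefore satisfies $|q-q_0|\le r_0$ there.

Now let a node $z$ of depth $j<J$ satisfy $|q-q_z|\le r_j$ on the unit ball, and put $\ell=(q-q_z)/r_j$. Then

$$\psi+\ell=\max\{(q-\tau)/r_j,\;\ell-1\},$$

so $\ell$ is admissible. By Lemma 5 and (3), one child satisfies

$$\Psi(\nu)+\Delta(\bar\nu)=\mathbb E_\nu\,q\le\tau+2\gamma_jr_j=\tau+4^{-j-1}.$$

If $\Psi(\nu)\le\tau+\varepsilon/8$, then (7) holds. Otherwise $0\le\Delta(\bar\nu)<4^{-j-1}-\varepsilon/8$. This forces $j+1<J$, and (8) gives $|q-q_{\bar\nu}|\le r_{j+1}$. We then repeat the argument at this child. The descent must end, which proves the claim.

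The routine selects the listed $\nu$ with the smallest value $\Psi(\nu)$. It returns $z=\bar\nu$ and $t=\Psi(\nu)+\varepsilon/4$. For every set $A$, the Cauchy–Schwarz inequality gives $\nu(A)^2\le\chi(\nu)\mu(A)$. Together with (4), this yields $\mu\{q_z\le t\}\ge\varepsilon^2/(25B)$. Lemma 4 now proves a bound $b\le U_N+3\varepsilon/4$. Powers of $\kappa$ are absorbed into $(2N)^{C\sqrt\kappa}$ by increasing $C$. □

## 4 Sequential convex approximation of the robust counterpart

We return to problem (1). Write $U_{N,i}(x)$ and $\Psi_i(x,\nu)$ for the quantities associated with $F_i(x,\cdot)$.

**Assumption 2** The set $X$ is convex and compact, with diameter at most $D>0$. For $\|w\|\le R$, the functions $F_i(\cdot,w)$ are convex and differentiable, and $\|\nabla_xF_i\|\le G$ on $X$ for a known $G>0$.

Theorem 1 gives a bound at one decision, but no direction in which to improve that decision. Stable distributions provide one. The function $\Psi_i(\cdot,\nu)$ differs from $F_i(\cdot,\bar\nu)$ by a constant, so it is convex. By Lemma 2, it lies below $U_{N,i}+\varepsilon/2$ on all of $X$.

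We find such distributions by an energy increment argument, in the spirit of the conditioning technique of [3].

**Lemma 6** *Let Assumption 1 hold, and fix $i$ and $x$. With at most $C\kappa^4N^\kappa\log(2N)$ evaluations, a deterministic algorithm finds an $(N,\varepsilon)$-stable distribution $\nu$ and proves $V_i(x)\le\Psi_i(x,\nu)+\varepsilon/2$.*

*Proof* Given a distribution $\mu$ on $S$, choose a nonempty subset $A$ of its support that maximizes

$$\|\bar\mu_A\|^2\log N+\varepsilon\log\mu(A),$$

and put $\nu=\mu_A$. Comparison with the whole support shows that the maximum is nonnegative. Hence $\mu(A)\ge N^{-\kappa}$.

Let $A_j$ be the parts of a partition of $A$ into at most $N$ sets, and let $p_j=\nu(A_j)$. Comparing $A$ with each $A_j$ and averaging gives

$$\log N\sum_jp_j\|\bar\nu_{A_j}-\bar\nu\|^2=\log N\sum_jp_j\big(\|\bar\nu_{A_j}\|^2-\|\bar\nu\|^2\big)\le\varepsilon\sum_jp_j\log\frac1{p_j}\le\varepsilon\log N .$$

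Thus $\nu$ is stable if $N\ge2$. For $N=1$, every distribution is stable.

Evaluate at $z=\bar\nu$ and put $t=\Psi(\nu)+\varepsilon/4$. By (4), $\mu\{q_z\le t\}\ge N^{-\kappa}/(5\kappa)$. Apply Lemma 4, and return the distribution with the largest value of $\Psi$ among those encountered. □

The method starts at any $x_1\in X$ and performs $K=\lceil(GD/\varepsilon)^2\rceil$ iterations of the following form.

1. Apply Lemma 6 at $x_k$ to each function. This gives distributions $\nu_{k,i}$ and proved bounds $b_{k,i}=\Psi_i(x_k,\nu_{k,i})+\varepsilon/2$.
2. Choose an index $i_k\ge1$ with $b_{k,i_k}>2\varepsilon$. If there is none, put $i_k=0$.
3. Let $\zeta_k=\nabla_xF_{i_k}(x_k,\bar\nu_{k,i_k})$, and let $x_{k+1}$ be the projection of $x_k-\varepsilon\zeta_k/G^2$ onto $X$.

Among the iterates with $i_k=0$, it returns one with the smallest $b_{k,0}$. Steps 2 and 3 are Polyak's switching rule [24].

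**Theorem 2** *Let Assumptions 1 and 2 hold, and let $N\ge1$ and $0<\varepsilon\le LR^2$. Suppose that the set*

$$X_N:=\{x\in X:U_{N,i}(x)\le0\text{ for all }i\ge1\}$$

*is nonempty. Then the method uses at most*

$$C\,(n_c+1)\,\lceil(GD/\varepsilon)^2\rceil\,\kappa^4\log(2N)\,N^{\kappa}$$

*evaluations. It returns a decision $\hat x$ together with proofs of*

$$V_0(\hat x)\le\inf_{x\in X_N}U_{N,0}(x)+2\varepsilon\qquad\text{and}\qquad V_i(\hat x)\le2\varepsilon\quad(i\ge1).$$

*Proof* The count follows from Lemma 6. Fix $x\in X_N$. Since projections are nonexpansive,

$$\zeta_k^T(x_k-x)\le\frac{G^2}{2\varepsilon}\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big)+\frac\varepsilon2 .$$

The sum over $k$ is at most $K\varepsilon$. Hence some $k$ has $\zeta_k^T(x_k-x)\le\varepsilon$. For this $k$ and $i=i_k$, convexity and Lemma 2 give

$$b_{k,i}\le\Psi_i(x,\nu_{k,i})+\tfrac32\varepsilon\le U_{N,i}(x)+2\varepsilon .$$

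By Step 2, this is possible only if $i_k=0$. The selection of $\hat x$ now gives both statements. □

Exact robust feasibility is obtained by adding $2\varepsilon$ to each constraint function beforehand. The comparison is then made with the decisions that have this margin.

*Remark 2* A local statement remains true without convexity in $x$. Let $n_c=0$, and replace convexity in Assumption 2 by convexity of $F(\cdot,w)+\frac\rho2\|\cdot\|^2$. Given $x$ and a proved bound $b\ge V(x)$, apply Theorem 2 to $F+\frac\rho2\|\cdot-x\|^2$. If the new bound is below $b-\varepsilon$, accept the new decision and bound, and repeat. This stops after at most $1+(b_{\rm init}-\min_XV)/\varepsilon$ runs. At that point,

$$V(x)\le b\le U_N(x')+\tfrac\rho2\|x'-x\|^2+3\varepsilon\qquad\text{for all }x'\in X .$$

## 5 Lower complexity bounds

We now show that neither exponent can be improved by more than a constant factor. In this section $W$ is the unit ball and $n_c=0$. Algorithms may be randomized and may evaluate at any $w\in\mathbb R^n$. They need not supply a proof. They make at most $Q$ evaluations and must succeed with probability at least $2/3$ on every instance.

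Both proofs follow the classical pattern of [21]. We fix the random seed and run the algorithm on a reference function. We then show that a randomly perturbed function is likely to give the same answers.

We use the Moreau envelope $w\mapsto\min_z\{g(z)+\frac L2\|w-z\|^2\}$ of a proper closed convex function $g$. It is convex, and its gradient is $L$-Lipschitz. This gradient equals $L(w-z)$, where $z$ is the minimizer.

### 5.1 Verification

**Theorem 3** *There are absolute constants $\kappa_0,c>0$ with the following property. For $\kappa\ge\kappa_0$ and $N\ge\kappa^2$, there is a dimension $n\le\kappa\log N$ in which every algorithm that returns a number in $[V,U_N+\varepsilon]$ for all functions satisfying Assumption 1, with $L=R=1$ and $\lambda=1/4$, needs $Q\ge N^{c\sqrt\kappa}$.*

*Proof* Put

$$m=\lfloor\kappa/64\rfloor,\quad d=\lfloor\log_3(N/m)\rfloor,\quad n=md,\quad a=\frac1{4\sqrt m},\quad\rho=\sqrt a .$$

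Then $d\ge\frac12\log_3N$ and $a^2/2\ge2\varepsilon$. Split $\mathbb R^n$ into $m$ orthogonal subspaces of dimension $d$. In each, take a 1-net of the unit sphere with at most $3^d$ points. This gives at most $N$ unit vectors $e_j$ with

$$\max_je_j^Tw\ge\|w\|/(2\sqrt m)=2a\|w\|\qquad\text{for all }w .$$

For a uniformly random orthogonal matrix $O$ and a uniformly random unit vector $u$, define

$$\begin{aligned}
g_0(w)&=a\max\{0,\|w\|-\rho\},\\
g_O(w)&=\max\big\{g_0(w),\;a\max_j\big((Oe_j)^Tw-a\big)\big\},\\
g_u(w)&=a\max\big\{0,\;\max\{v^Tw-\rho:\|v\|=1,\ v^Tu\le\rho\}\big\}.
\end{aligned}$$

Let $\varphi_0,\varphi_O,\varphi_u$ be their Moreau envelopes, and put $F=\lambda\|\cdot\|^2-\varphi$ in each case.

Since $g_u(u)=0$, the instance $\varphi_u$ has $V\ge\lambda$. On the other hand, $\varphi_O(w)\ge a(Oe_j)^Tw-\frac32a^2$ for every $j$. By Lemma 1, the instance $\varphi_O$ has

$$U_N\le\max_{0\le r\le1}\big\{\lambda r^2-2a^2r+\tfrac32a^2\big\}=\lambda-a^2/2\le\lambda-2\varepsilon .$$

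A correct output is therefore below $\lambda$ for $\varphi_O$ and at least $\lambda$ for $\varphi_u$.

At $w=0$, all three envelopes and their gradients vanish. For $w\ne0$, put $v=w/\|w\|$. The minimizer $z$ in the envelope of $g_0$ is a positive multiple of $v$. If $u^Tv<\rho$, then $g_u=g_0$ near $z$. If $(Oe_j)^Tv<\rho$ for all $j$, then $g_O=g_0$ near $z$, because

$$(Oe_j)^Tz'-a<\rho(\|z'\|-\rho)\le\max\{0,\|z'\|-\rho\}$$

for $z'$ near $z$. In either case $z$ remains the minimizer, so the evaluation at $w$ is unchanged.

The spherical cap $\{u:u^Tv\ge\rho\}$ has measure at most $e^{-n\rho^2/2}=e^{-d\sqrt m/8}$. The output of the run on $\varphi_0$ is wrong for at least one of the two families. Adding the two success probabilities gives

$$\tfrac43\le1+Q(N+1)e^{-d\sqrt m/8}.$$

For large $\kappa_0$, this proves the theorem. □

### 5.2 Optimization of the decision

The second construction hides a decision with a short proof among decisions that are averages of many candidates. Such averages are curved in many directions of $w$. This leaves room to hide a bad scenario from all of them at once.

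The mechanism is related to the quadratic lower bound for the gap Hamming problem [7]. As in Sherstov's proof of that bound [26], we use Talagrand's inequality [27]. If $s$ is uniform on $\{\pm1\}^n$ and $Z$ is a convex 1-Lipschitz function of $s$ with median $Z_0$, then

$$\mathbb P(|Z-Z_0|\ge t)\le4e^{-t^2/16}.$$

Apply this to $Z=\|\Pi(s-b)\|$, where $b\in\mathbb R^n$ and $\Pi$ is an orthogonal projection of rank at least $n/2$. We have $\mathbb EZ^2\ge n/2$ and $\mathbb E(Z-Z_0)^2\le64$. Hence $Z_0\ge\sqrt{n/2}-8$, and for large $n$,

$$\mathbb P\big(\|\Pi(s-b)\|^2\le n/4\big)\le e^{-n/500}.\tag{9}$$

Put $\eta=2^{-9}$, $\lambda=1$, $L=2/\eta$ and $\varepsilon=L/\kappa$. Let $m$ be the largest power of two with $m\le\eta^2\kappa/2$, and assume that $m\ge2$. Then $\varepsilon\le\eta/m$. Put

$$d=\lfloor\log_{47}(N/m)\rfloor,\qquad n=md .$$

From now on $\kappa$ is fixed and $N$ is sufficiently large.

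Write $\sigma\in\{\pm1\}^n$ in blocks $\sigma_1,\dots,\sigma_d$ of length $m$. Let $P_\sigma$ be the block diagonal matrix with blocks $\sigma_l\sigma_l^T/m$. It is an orthogonal projection of rank $d$. Fix a Hadamard matrix of order $m$, and let $\sigma^j$ be obtained by multiplying each block entrywise by its $j$th row. Then

$$\sum_{j=1}^mP_{\sigma^j}=I.\tag{10}$$

Choose a polynomial $\omega$, depending only on $m$, that is convex on $[0,1]^m$ and satisfies there

$$\partial_j\omega\ge0,\qquad\sum_j\partial_j\omega\ge1,\qquad\max_jt_j\le\omega(t)\le\max_jt_j+\eta/m.\tag{11}$$

To see that it exists, consider $b^{-1}\log\sum_je^{bt_j}+b^{-1}\sum_j(1+t_j)^2$ for large $b$. This function satisfies (11) strictly and has a positive definite Hessian. Any sufficiently close polynomial approximation in $C^2$ can serve as $\omega$.

The polynomials

$$g_\sigma(w):=\omega\big(\|P_{\sigma^1}w\|^2,\dots,\|P_{\sigma^m}w\|^2\big)$$

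are convex on $W$. Let $x_\sigma$ be the vector formed by the coefficients of $g_\sigma$ and by $\sigma$ itself. Let $X$ be the convex hull of these vectors. Thus each $y\in X$ consists of a polynomial $g_y$ that is convex on $W$ and a vector $r_y\in[-1,1]^n$. Both depend linearly on $y$. The set of broad averages is

$$Y:=\Big\{\sum_\sigma\xi_\sigma x_\sigma:\ \sum_\sigma\xi_\sigma=1,\ \ 0\le\xi_\sigma\le2^{-n}e^{n/1000}\Big\}.$$

**Lemma 7** *Fix $y\in Y$ and $z\in W$. Let $s$ be uniform on $\{\pm1\}^n$ and put $u=s/\sqrt n$. If $n$ is large in terms of $m$, then with probability at least $1-e^{-n/500}$,*

$$g_y(u)-g_y(z)-\nabla g_y(z)^T(u-z)\ge\frac1{32m}.\tag{12}$$

*Proof* Let $\xi$ represent $y$ as in the definition of $Y$. Let $\alpha_{\sigma j}$ be the value of $\partial_j\omega$ at the argument that defines $g_\sigma(z)$. By convexity of $\omega$, the left side of (12) is at least

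$$\sum_{\sigma,j}\xi_\sigma\alpha_{\sigma j}\|P_{\sigma^j}(u-z)\|^2 .$$

By (11), normalizing the weights $\alpha_{\sigma j}$ to have sum one over $j$ can only decrease this expression. It is therefore at least $(u-z)^TA(u-z)$ with $A=\mathbb E_{\sigma\sim\xi'}P_\sigma$ for some distribution $\xi'$. Each map $\sigma\mapsto\sigma^j$ is a bijection, so the atoms of $\xi'$ are at most $m2^{-n}e^{n/1000}$.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues that are at most $1/(8m)$. Like $A$, it is block diagonal. Consequently,

$$\mathbb E_{\xi'}\|\Pi\sigma\|^2=m\operatorname{tr}(\Pi A)\le n/8,$$

and $\xi'\{\|\Pi\sigma\|^2\le n/4\}\ge1/2$. If $\Pi$ had rank at least $n/2$, then (9) would bound this probability by $me^{-n/1000}<1/2$. Thus $I-\Pi$ has rank at least $n/2$.

Applying (9) to $I-\Pi$ shows that $\|(I-\Pi)(u-z)\|^2>1/4$ with the stated probability. In that event $(u-z)^TA(u-z)\ge1/(32m)$. □

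**Theorem 4** *There are absolute constants $\kappa_0,c>0$ with the following property. For every $\kappa\ge\kappa_0$ and all $N\ge N_0(\kappa)$, there is a family of problems with a common set $X$ that satisfy Assumptions 1 and 2 with*

$$n\le\kappa\log N,\qquad n_x,\;D,\;G\le(\log N)^{C(\kappa)},$$

*such that every algorithm that finds $\hat x\in X$ with $V(\hat x)\le\min_XU_N+\varepsilon$ on this family needs $Q\ge N^{c\kappa}$.*

*Proof* We define the instances, show that evaluations rarely distinguish them, and then compare a hidden decision with the output.

*The instances.* For $s\in\{\pm1\}^n$ and $u=s/\sqrt n$, let $Y_s$ be the convex hull of $Y\cup\{x_s\}$. For $y\in X$ and $z\in W$, put

$$\begin{aligned}
c_s(y)&:=g_y(u)-\frac{1-r_y^Ts/n}{64m},\\
\hat g_s(y,z)&:=\min\big\{(1-\theta)g_y(z')+\theta c_s(y):\ \theta\in[0,1],\ z'\in W,\ (1-\theta)z'+\theta u=z\big\}.
\end{aligned}$$

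Thus $\hat g_s(y,\cdot)$ is the convex envelope of $g_y$ on $W$ after its value at $u$ has been lowered to $c_s(y)$. It is closed and convex in $z$. As a minimum of affine functions with bounded slopes, it is concave and continuous in $y$. Moreover,

$$c_s(y)\ge g_y(u)-\frac1{32m},\qquad\hat g_s(x_s,\cdot)=g_s.\tag{13}$$

Let $H:=m\max_s\|\nabla c_s\|^2/(2\eta)$, and define

$$f_s(x,w):=\min_{z\in W}\max_{y\in Y_s}\Big\{\hat g_s(y,z)+\frac L2\|w-z\|^2-\frac H2\|x-y\|^2\Big\}.\tag{14}$$

The reference function $f_0$ is defined in the same way, with $g_y(z)$ and $Y$ in place of $\hat g_s(y,z)$ and $Y_s$.

By the minimax theorem and strict convexity and concavity, each of these problems has a unique saddle point $(y,z)$. In the order written, (14) is a Moreau envelope in $w$. In the opposite order, its negative is a Moreau envelope in $x$. Hence $f_s$ is convex in $w$ with an $L$-Lipschitz gradient, and it is concave in $x$. Its partial gradients are $L(w-z)$ and $H(y-x)$.

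The instances $F=\|w\|^2-f_s$ therefore satisfy both assumptions, with $G=HD$. The degree of $\omega$ depends only on $m$. So $n_x$, $D$ and $H$ are bounded by a power of $n$ that depends only on $\kappa$.

*Evaluations.* Fix $(x,w)$, and let $(y,z)$ be the saddle point for $f_0$. We show that, for uniformly random $s$, it is also the saddle point for $f_s$, with the same value, except with probability $2e^{-n/1000}$.

Let $T$ be the linearization of $g_y$ at $z$. If (12) holds, then $T(u)\le c_s(y)$ by (13). It follows that

$$T\le\hat g_s(y,\cdot)\le g_y\quad\text{on }W,$$

with equality at $z$. The point $z$ minimizes $T+\frac L2\|w-\cdot\|^2$ on $W$, because the first order conditions are the same as for $g_y$. It therefore also minimizes $\hat g_s(y,\cdot)+\frac L2\|w-\cdot\|^2$.

Next, let $\zeta$ be the gradient at $y$ of the concave function $y'\mapsto g_{y'}(z)-\frac H2\|x-y'\|^2$. Then $\zeta^T(y'-y)\le0$ for all $y'\in Y$. The fraction of sign vectors $s$ with $\zeta^T(x_s-y)>0$ is less than $e^{-n/1000}$. Otherwise the average of these $x_s$ would belong to $Y$ and would violate that inequality.

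For all other $s$, the point $y$ maximizes this concave function on $Y_s$. Replacing $g_{y'}(z)$ by $\hat g_s(y',z)$ does not increase the function anywhere. Under (12), it leaves the value at $y$ unchanged. Hence $y$ remains a maximizer. Together with Lemma 7, this proves the assertion. In particular, the two evaluations agree.

*The hidden decision.* Take $x=y=x_s$ in (14). By (11) and (13), for every $j$,

$$f_s(x_s,w)\ge\min_{z\in\mathbb R^n}\Big\{\|P_{s^j}z\|^2+\frac L2\|w-z\|^2\Big\}=\frac{\|P_{s^j}w\|^2}{1+\eta}\ge(1-\eta)\|P_{s^j}w\|^2 .$$

Thus each unit vector $e$ in the range of $P_{s^j}$ gives an affine minorant $(1-\eta)(2e^Tw/\sqrt m-1/m)$ of $f_s(x_s,\cdot)$.

In each of the $m$ ranges, take a $\sqrt\eta$-net of the unit sphere. It has at most $(1+2/\sqrt\eta)^d\le47^d$ points, so there are at most $N$ vectors in total. By (10), for every $w$ one of them satisfies $e^Tw\ge(1-\eta/2)\|w\|/\sqrt m$. Lemma 1 gives

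$$U_N(x_s)\le\max_{0\le r\le1}\Big\{r^2-\frac{1-\eta}m\big((2-\eta)r-1\big)\Big\}\le1-\frac{1-2\eta}m.\tag{15}$$

*The output.* Fix the random seed, and let $\hat x=\sum_\sigma\xi_\sigma x_\sigma\in X$ be the output of the run on $f_0$. It does not depend on $s$. Taking $z=u$ in (14) and using the choice of $H$, we obtain

$$f_s(\hat x,u)\le\max_y\Big\{c_s(y)-\frac H2\|\hat x-y\|^2\Big\}\le c_s(\hat x)+\frac\eta m .$$

Each variable $m\|P_{\sigma^j}u\|^2$ is an average of $d$ independent variables with mean one and variance at most two. By (10), the variable

$$Z_\sigma:=m\max_j\|P_{\sigma^j}u\|^2-1$$

is nonnegative. Its mean is at most $\sqrt{2m/d}\le\eta/10$. Hence $\sum_\sigma\xi_\sigma Z_\sigma\le\eta$ with probability at least $9/10$. In that case (11) gives $m\,g_{\hat x}(u)\le1+2\eta$.

By Hoeffding's inequality, $r_{\hat x}^Ts/n\le1/8$ except with probability $e^{-n/128}$. If both events occur, then

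$$m\,f_s(\hat x,u)\le1+2\eta-7\eta+\eta=1-4\eta .$$

Together with (15), this gives $V(\hat x)\ge1-f_s(\hat x,u)\ge U_N(x_s)+2\varepsilon$, so the output is wrong.

Averaging over $s$ and the seed, we conclude that

$$\tfrac23\le2Qe^{-n/1000}+\tfrac1{10}+e^{-n/128}.$$

Thus $Q\ge e^{n/1000}/4$. Since $m\ge\eta^2\kappa/4$ and $d\ge(\log N)/4$ for large $N$, the theorem follows. □

On this family, the factor in front of $N^\kappa$ in Theorem 2 is polylogarithmic in $N$ for fixed $\kappa$. Replacing $\varepsilon$ by $\varepsilon/2$ in that theorem only doubles the exponent. Theorems 2 and 4 therefore match up to an absolute constant in the exponent, as do Theorems 1 and 3.

## 6 Conclusions

Under a two-sided curvature bound, the best conservative estimate obtainable from $N$ quadratic overestimators can be matched up to $\varepsilon$ with a number of evaluations that is polynomial in $N$ for fixed $\kappa=LR^2/\varepsilon$. This holds for every compact uncertainty set and in every dimension. The optimal degree is of order $\sqrt\kappa$ for verifying a decision. It is of order $\kappa$ for optimizing a decision that enters convexly. For balls and cubes of dimension at least $1+\kappa\log N$, the single concave relaxation of [18] already reaches this accuracy. The hard instances of Theorem 4 have a dimension that is a constant fraction of this threshold.

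The results have two limitations. First, the algorithms are economical in evaluations, but the computations between evaluations may take exponential time. For $F=\|w\|^2$ and $\lambda=1$, even the exact computation of $U_1$ is the NP-hard problem of maximizing a norm when $W$ is a polytope. It remains open which uncertainty sets admit the same exponents in arithmetic operations. Second, $U_N$ describes proofs that use first derivatives and the upper curvature bound. The optimal exponents against proofs that use further information about $F$ are not determined here.
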